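\documentclass[reqno]{amsart}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\p}{\partial}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Liminf}{Lim\,inf}
\DeclareMathOperator*{\Limsup}{Lim\,sup}

\begin{document}

\title[A Short Proof of Gradient Consistency]{A Short Proof of Gradient Consistency for Epi-Smoothing of Convex and Convex Composite Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Burke and Hoheisel proved that infimal convolution with a smooth, convex, 1-coercive kernel gives an epi-convergent smoothing of every closed proper convex function, and that the limits of the gradients recover the subdifferential. They also proved that, under the basic constraint qualification, this gradient consistency survives composition with a smooth map. We give short, elementary proofs of both theorems. The first follows from an affine lower bound and an explicit formula for the graph of the gradient. The second follows from a closed chain of inclusions, which yields the subdifferential chain rule as a by-product. Beyond the definitions, we use only textbook facts on affine minorants and differentiability of convex functions.
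\end{abstract}

\keywords{epi-smoothing, gradient consistency, infimal convolution, convex composite function, chain rule}
\subjclass[2020]{49J52, 49J53, 90C26, 90C46}

\maketitle

\section{Introduction}\label{sec:intro}

Smoothing methods replace a nonsmooth objective $f$ by smooth functions $s_f(\cdot,\mu)$ and let the parameter $\mu$ tend to zero. Epi-convergence controls what happens to minimizers in this process. Stationary points are controlled by \emph{gradient consistency} \cite{Che12}, which we take in the form
\begin{equation}\label{eq:gc}
\Limsup_{x\to\bar x,\ \mu\downarrow0}\nabla_xs_f(x,\mu)=\p f(\bar x).
\end{equation}
Burke and Hoheisel \cite{BH13} established both properties for the infimal convolution smoothing of Beck and Teboulle \cite{BeT12}. Their main result has a convex part \cite[Theorem 4.6]{BH13} and a convex composite part \cite[Theorem 5.7 and Corollary 5.8]{BH13}; all such numbers refer to the arXiv version of August 2012. This note proves both parts from first principles.

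The proof of the convex part in \cite{BH13} finds the epi-limit of the rescaled kernels, tracks the minimizers in the infimal convolution, and then applies Attouch's theorem \cite[Theorem 12.35]{RoW98}. The shortest alternative known to us passes to conjugates and uses Wijsman's theorem \cite[Theorem 11.34]{RoW98} before Attouch's; see \cite[Section 4]{DMO26} for a recent conjugacy argument of this kind. The proof of the composite part combines Attouch's theorem with an approximation theorem for subgradients \cite[Corollary 8.47]{RoW98} and the nonconvex chain rule \cite[Theorem 10.6]{RoW98}. Later work has widened the scope with the same or stronger tools. The sequel \cite{BH17} obtains graphical convergence for composite functions from Poliquin's extension \cite{Pol92} of Attouch's theorem (see the account in \cite[Section 1]{Roy22}). The general approximation theorems of Royset \cite[Theorem 2.4]{Roy22} and of de Oliveira and Royset \cite[Theorem 3.1]{dOR26} again invoke Attouch's theorem.

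We invoke none of these results. In the convex part, the graph of the smoothed gradient is obtained by moving the points of the subdifferential graph along straight lines, with $\mu$ as the time variable, and convergence can be read off from this description. In the composite part, only the one-line half of the chain rule is needed, because the smoothing itself supplies the other half. The individual devices are classical, and we credit them where they occur. Our contribution is the observation that they suffice.

Section \ref{sec:prelim} fixes the definitions and lists the facts taken from the literature. Section \ref{sec:smooth} proves the inclusion in \eqref{eq:gc} that holds for every epi-smoothing function. Section \ref{sec:inf} proves the convex part without using that inclusion, and Section \ref{sec:comp} proves the composite part.

\emph{Notation:} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\dist(x\mid C)$ for the distance from $x$ to $C$, $H'(x)$ for the Jacobian of $H$, and $\nul A$ for the null space of $A$. Further, $\dom f:=\{x\mid f(x)<+\infty\}$, and $\gph S:=\{(x,v)\mid v\in S(x)\}$ for a possibly set-valued map $S$.

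\section{Preliminaries}\label{sec:prelim}

Our terminology is that of \cite{RoW98}. For a sequence of nonempty sets $C_k$, the \emph{outer limit} $\Limsup_kC_k$ consists of all cluster points of sequences $c^k\in C_k$. The \emph{inner limit} is
\[
\Liminf_kC_k:=\{c\mid\dist(c\mid C_k)\to0\},
\]
and it is closed by the triangle inequality. We write $C_k\to C$ if both limits equal $C$. The left side of \eqref{eq:gc} is the set of all limits of $\nabla_xs_f(x^k,\mu_k)$ with $x^k\to\bar x$ and $\mu_k\downarrow0$.

\begin{definition}[Epi-convergence]\label{def:epi}
Functions $f_k$ \emph{epi-converge} to $f$ if, for every $\bar x$,
\begin{itemize}
\item[a)] $\liminf_kf_k(x^k)\ge f(\bar x)$ for all sequences $x^k\to\bar x$, and
\item[b)] $\limsup_kf_k(x^k)\le f(\bar x)$ for some sequence $x^k\to\bar x$, called a \emph{recovery sequence}.
\end{itemize}
\end{definition}

\noindent
Both properties pass to subsequences; for a), put $x^k:=\bar x$ at the omitted indices.

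\begin{definition}[Subdifferentials]
Let $f:\R^n\to\R\cup\{+\infty\}$ and $\bar x\in\dom f$.
\begin{itemize}
\item[a)] $v\in\hat\p f(\bar x)$ means that $f(x)\ge f(\bar x)+\ip{v}{x-\bar x}+o(\|x-\bar x\|)$.
\item[b)] $v\in\p f(\bar x)$ means that there are $x^k\to\bar x$ and $v^k\in\hat\p f(x^k)$ with $f(x^k)\to f(\bar x)$ and $v^k\to v$.
\end{itemize}
Outside $\dom f$ both sets are empty.
\end{definition}

\noindent
Clearly $\hat\p f(\bar x)\subset\p f(\bar x)$. For convex $f$, both are the usual subdifferential, defined by the inequality in a) without the error term \cite[Proposition 8.12]{RoW98}. Apart from this identification, we quote two facts.
\begin{itemize}
\item[(F1)] A proper, lower semicontinuous (lsc), convex function is the pointwise supremum of its affine minorants \cite[Theorem 12.1]{Roc70}.
\item[(F2)] A finite convex function on $\R^m$ has a subgradient at every point. It is differentiable if and only if the subgradient is unique at every point. In that case the subgradient is the gradient, and the gradient is continuous \cite[Theorems 23.4, 25.1 and 25.5]{Roc70}.
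\end{itemize}

\section{Gradients of Epi-Smoothing Functions}\label{sec:smooth}

Following \cite{BH13}, we call $s_f:\R^n\times(0,\infty)\to\R$ an \emph{epi-smoothing function} for an lsc function $f:\R^n\to\R\cup\{+\infty\}$ if each $s_f(\cdot,\mu)$ is continuously differentiable and $s_f(\cdot,\mu_k)$ epi-converges to $f$ whenever $\mu_k\downarrow0$.

The next lemma shows that ``$\supset$'' in \eqref{eq:gc} holds for every such function. This is known; compare \cite[Corollary 8.47]{RoW98} and \cite[Lemma 3.4]{BH13}. The proof perturbs a strict minimum, as in the stability theorem for viscosity solutions \cite{CEL84}. Using a multiple of the norm as the penalty saves the construction of a smooth test function.

\begin{lemma}\label{lem:inner}
If differentiable functions $f_k:\R^n\to\R$ epi-converge to $f:\R^n\to\R\cup\{+\infty\}$, then
\[
\gph\p f\subset\Liminf_k\gph\nabla f_k.
\]
\end{lemma}

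\begin{proof}
The right side is closed, so it suffices to treat pairs $(\bar x,v)$ with $v\in\hat\p f(\bar x)$. After translating, and subtracting the same affine function from $f$ and all $f_k$, we may assume that $\bar x=0$, $v=0$ and $f(0)=0$.

Given $\varepsilon>0$, choose a closed ball $B$ around $0$ on which $f\ge-\varepsilon\|\cdot\|$, and let $x^k$ minimize $f_k+2\varepsilon\|\cdot\|$ over $B$. Comparison with a recovery sequence at $0$ shows that the upper limit of the minimal values is at most $0$. By Definition \ref{def:epi} a), every cluster point $\hat x$ of $\{x^k\}$ therefore satisfies
\[
\varepsilon\|\hat x\|\le f(\hat x)+2\varepsilon\|\hat x\|\le0 .
\]
Hence $x^k\to0$, and $x^k$ is interior to $B$ for large $k$. Since $f_k(x)\ge f_k(x^k)-2\varepsilon\|x-x^k\|$ on $B$, we get $\|\nabla f_k(x^k)\|\le2\varepsilon$ for these $k$. Thus $\limsup_k\dist((0,0)\mid\gph\nabla f_k)\le2\varepsilon$, and $\varepsilon$ was arbitrary.
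\end{proof}

\section{Smoothing by Infimal Convolution}\label{sec:inf}

The assumptions of this section are:
\begin{itemize}
\item[(A)] $g:\R^m\to\R\cup\{+\infty\}$ is convex, lsc and proper;
\item[(B)] $\omega:\R^m\to\R$ is convex, differentiable and \emph{1-coercive}, that is, $\omega(z)/\|z\|\to+\infty$ as $\|z\|\to\infty$.
\end{itemize}
The Lipschitz continuity of $\nabla\omega$ assumed in \cite{BH13} will not be needed. For $\mu>0$, the infimal convolution of $g$ with $\mu\omega(\cdot/\mu)$ is
\begin{equation}\label{eq:gmu}
g_\mu(y):=\inf\{g(u)+\mu\omega(z)\mid u+\mu z=y\}.
\end{equation}
By (B), for each $p\in\R^m$ the minimum
\begin{equation}\label{eq:c}
c(p):=\min_z\{\omega(z)-\ip pz\}
\end{equation}
is attained. Any minimizer satisfies $\nabla\omega(z)=p$, so $\nabla\omega$ is surjective.

The lower bound in the first lemma is the easy half of the classical identity $g_\mu^*=g^*+\mu\omega^*$, written without conjugates.

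\begin{lemma}\label{lem:bounds}
The infimum in \eqref{eq:gmu} is finite and attained. For every affine minorant $\ell=\ip p\cdot+\beta$ of $g$,
\begin{equation}\label{eq:bounds}
\ell+\mu c(p)\le g_\mu\le g+\mu\omega(0).
\end{equation}
\end{lemma}

\begin{proof}
Such minorants exist by (F1), and each of them satisfies
\[
g(y-\mu z)+\mu\omega(z)\ge\ell(y)+\mu\big(\omega(z)-\ip pz\big).
\]
As a function of $z$, the left side is proper and lsc, and by this inequality it tends to $+\infty$ as $\|z\|\to\infty$. It therefore attains a finite minimum. Minimizing both sides gives the lower bound, and $z=0$ gives the upper bound.
\end{proof}

The second lemma restates the classical rule for subgradients of an infimal convolution; compare \cite[Theorem 4.2]{BeT12} and \cite[Corollary 1]{FGH21}. For $\omega=\frac12\|\cdot\|^2$ it says that $\nabla g_\mu$ is the Yosida regularization of $\p g$. An operator version for other kernels appears in \cite[Definition 3.6]{LaP23}. What matters here is that the condition on $(u,z)$ in \eqref{eq:graph} does not involve $\mu$.

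\begin{lemma}\label{lem:graph}
The function $g_\mu$ is convex and continuously differentiable, and
\begin{equation}\label{eq:graph}
\gph\nabla g_\mu=\big\{\big(u+\mu z,\nabla\omega(z)\big)\ \big|\ \nabla\omega(z)\in\p g(u)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Convexity follows by taking convex combinations of the pairs $(u,z)$ in \eqref{eq:gmu}. Fix $y$ and a pair $(u,z)$ attaining $g_\mu(y)$, and let $p\in\p g_\mu(y)$. Since $g(u')+\mu\omega(z')\ge g_\mu(u'+\mu z')$, the subgradient inequality gives
\begin{equation}\label{eq:split}
g(u')+\mu\omega(z')\ge g(u)+\mu\omega(z)+\ip p{u'-u}+\mu\ip p{z'-z}\quad\forall u',z'.
\end{equation}
Taking $z'=z$ shows that $p\in\p g(u)$, and taking $u'=u$ shows that $p=\nabla\omega(z)$. So $p$ is unique, $g_\mu$ is continuously differentiable by (F2), and ``$\subset$'' holds.

Conversely, let $p=\nabla\omega(z)\in\p g(u)$. Adding the subgradient inequalities for $g$ and $\mu\omega$ gives \eqref{eq:split}. The last two terms there cancel when $u'+\mu z'=u+\mu z$. Hence $(u,z)$ attains $g_\mu(u+\mu z)$, and the first part yields $\nabla g_\mu(u+\mu z)=\nabla\omega(z)$.
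\end{proof}

Letting $\mu\downarrow0$ in \eqref{eq:bounds} and \eqref{eq:graph} now proves the convex part.

\begin{theorem}[{\cite[Theorem 4.6]{BH13}}]\label{th:inf}
Under {\rm(A)} and {\rm(B)}, $s_g(y,\mu):=g_\mu(y)$ is an epi-smoothing function for $g$, and $\gph\nabla g_{\mu_k}\to\gph\p g$ whenever $\mu_k\downarrow0$. Consequently,
\[
\Limsup_{y\to\bar y,\ \mu\downarrow0}\nabla g_\mu(y)=\p g(\bar y)\quad\forall\bar y\in\dom g.
\]
\end{theorem}

\begin{proof}
Smoothness is part of Lemma \ref{lem:graph}. Let $\mu_k\downarrow0$ and $y^k\to\bar y$. The lower bound in \eqref{eq:bounds} gives $\liminf_kg_{\mu_k}(y^k)\ge\ell(\bar y)$ for every affine minorant $\ell$ of $g$, so this lower limit is at least $g(\bar y)$ by (F1). By the upper bound, constant sequences are recovery sequences. This proves epi-convergence.

If $p\in\p g(u)$, choose $z$ with $\nabla\omega(z)=p$. The points $(u+\mu_kz,p)$ lie in $\gph\nabla g_{\mu_k}$ by \eqref{eq:graph}, and they converge to $(u,p)$.

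Conversely, suppose that $(u^k+\mu_kz^k,p^k)\to(u,p)$ along a subsequence, where $p^k=\nabla\omega(z^k)\in\p g(u^k)$. Convexity gives $\omega(z^k)\le\omega(0)+\|p^k\|\|z^k\|$, so $\{z^k\}$ is bounded by (B), and $u^k\to u$. As $g$ is lsc, the inequalities $g(u')\ge g(u^k)+\ip{p^k}{u'-u^k}$ pass to the limit. They show that $u\in\dom g$ and $p\in\p g(u)$.

The last assertion is the convergence of the graphs read over the point $\bar y$.
\end{proof}

\section{Convex Composite Functions}\label{sec:comp}

Let $g$ satisfy (A), let $H:\R^n\to\R^m$ be continuously differentiable, and put $f:=g\circ H$. The normal cone to $\dom g$ at $\bar y\in\dom g$ is
\[
N(\bar y\mid\dom g):=\{p\mid\ip p{y-\bar y}\le0\ \ \forall y\in\dom g\}.
\]

\begin{definition}[Basic constraint qualification]
The \emph{BCQ} holds at $\bar x\in\dom f$ if
\[
N(H(\bar x)\mid\dom g)\cap\nul H'(\bar x)^T=\{0\}.
\]
\end{definition}

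In \cite{BH13} and \cite{dOR26}, bounded multipliers are handled by Attouch's theorem, and unbounded ones by a separate limit in the subgradient inequality \cite[Lemma 5.4]{BH13}. That limit covers both cases once the multipliers are normalized as in McShane's proof of the Fritz John conditions \cite{McS73}; see also \cite{BeO02}.

\begin{lemma}\label{lem:outer}
Let differentiable convex functions $g_k:\R^m\to\R$ epi-converge to $g$, and let the BCQ hold at $\bar x\in\dom f$. If $x^k\to\bar x$ and $\nabla(g_k\circ H)(x^k)\to v$, then $v\in H'(\bar x)^T\p g(H(\bar x))$.
\end{lemma}

\begin{proof}
Put $\bar y:=H(\bar x)$, $y^k:=H(x^k)$, $p^k:=\nabla g_k(y^k)$ and $t_k:=1/(1+\|p^k\|)$. After passing to a subsequence, $(t_k,t_kp^k)\to(t,p)$ with $t\ge0$ and $t+\|p\|=1$. From $H'(x^k)^Tp^k\to v$ we obtain
\[
H'(\bar x)^Tp=tv.
\]
Let $y\in\dom g$ have the recovery sequence $\{w^k\}$, and let $\alpha>g(y)-g(\bar y)$. By convexity and Definition \ref{def:epi}, for large $k$,
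\[
\ip{p^k}{w^k-y^k}\le g_k(w^k)-g_k(y^k)\le\alpha.
\]
Multiply by $t_k$, let $k\to\infty$, and then let $\alpha\downarrow g(y)-g(\bar y)$. This gives
\[
\ip p{y-\bar y}\le t\big(g(y)-g(\bar y)\big)\quad\forall y\in\dom g.
\]
If $t=0$, then $p$ is a unit vector that violates the BCQ. Hence $t>0$, $p/t\in\p g(\bar y)$, and $v=H'(\bar x)^T(p/t)$.
\end{proof}

\begin{theorem}[{\cite[Theorem 5.7]{BH13}}]\label{th:comp}
Let $s_g$ be an epi-smoothing function for $g$ with each $s_g(\cdot,\mu)$ convex, and suppose that $s_f(x,\mu):=s_g(H(x),\mu)$ is an epi-smoothing function for $f$. If the BCQ holds at $\bar x\in\dom f$, then
\begin{equation}\label{eq:main}
\Limsup_{x\to\bar x,\ \mu\downarrow0}\nabla_xs_f(x,\mu)=\p f(\bar x)=\hat\p f(\bar x)=H'(\bar x)^T\p g(H(\bar x)).
\end{equation}
\end{theorem}

\begin{proof}
We claim that
\[
\p f(\bar x)\subset\Limsup_{x\to\bar x,\ \mu\downarrow0}\nabla_xs_f(x,\mu)\subset H'(\bar x)^T\p g(H(\bar x))\subset\hat\p f(\bar x)\subset\p f(\bar x).
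\]
The first two inclusions follow from Lemmas \ref{lem:inner} and \ref{lem:outer}, and the last holds by definition. For the third, every $p\in\p g(H(\bar x))$ satisfies
\[
f(x)-f(\bar x)\ge\ip p{H(x)-H(\bar x)}=\ip{H'(\bar x)^Tp}{x-\bar x}+o(\|x-\bar x\|).\qedhere
\]
\end{proof}

For infimal convolutions, the hypotheses on $s_g$ and $s_f$ hold automatically, even without the normalization $\omega(0)\le0$ imposed in \cite{BH13}.

\begin{corollary}[{\cite[Corollaries 5.3 and 5.8]{BH13}}]\label{cor:comp}
Under {\rm(A)} and {\rm(B)}, $s_f(x,\mu):=g_\mu(H(x))$ is an epi-smoothing function for $f$. It satisfies \eqref{eq:main} at every $\bar x\in\dom f$ where the BCQ holds.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:graph}, $g_\mu$ is convex and $g_\mu\circ H$ is continuously differentiable. Property a) of Definition \ref{def:epi} follows from Theorem \ref{th:inf} and the continuity of $H$. Property b) holds with constant sequences, since $g_\mu\circ H\le f+\mu\omega(0)$. Now apply Theorem \ref{th:comp}.
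\end{proof}

Convexity of $s_g(\cdot,\mu)$ is not written in the statement of \cite[Theorem 5.7]{BH13}, but the proof there uses it, both in Lemma 5.4 and in Attouch's theorem. It cannot be omitted.

\begin{example}
Let $n=m=1$, $g=0$, $H(x)=x$ and $s_g(y,\mu)=\mu\sin(y/\mu)$. The convergence to $g$ is uniform, so $s_f=s_g$ is an epi-smoothing function for $f=g$, and the BCQ holds everywhere. Yet the left side of \eqref{eq:gc} is $[-1,1]$, while $\p f(\bar x)=\{0\}$.
\end{example}

\section{Final Remarks}

The savings over \cite{BH13} occur in three places. The bounds \eqref{eq:bounds} replace the epigraphical and monotonicity arguments of Lemmas 4.3, 4.4 and 5.1 and Propositions 4.5 and 5.2 there. Formula \eqref{eq:graph}, which comes out of the proof of differentiability, replaces Attouch's theorem in the convex part. In the composite part, the closed chain of inclusions turns the chain rule from an ingredient into a conclusion. What remains is one minimization over a ball (Lemma \ref{lem:inner}) and one limit in the gradient inequality (Lemma \ref{lem:outer}).

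The application to constrained optimization is recovered as well. Let $\phi$ and $h$ be continuously differentiable and let $C$ be nonempty, closed and convex. Take $H=(\phi,h)$ and $\omega=\frac12\|\cdot\|^2$, and let $g(\gamma,y)$ equal $\gamma$ for $y\in C$ and $+\infty$ otherwise. Then
\[
g_\mu(H(x))=\phi(x)+\frac1{2\mu}\dist^2(h(x)\mid C)-\frac\mu2 .
\]
Suppose that the gradients of these quadratic penalty functions tend to zero along $(x^k,\mu_k)$ with $\mu_k\downarrow0$. By Corollary \ref{cor:comp}, every feasible cluster point of $\{x^k\}$ that satisfies the BCQ is a Karush--Kuhn--Tucker point for minimizing $\phi(x)$ subject to $h(x)\in C$. This is \cite[Theorem 6.1]{BH13}.

\end{document}
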